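# Crosstalk Product Thresholds for the Sum-Rate Optimality of FDMA in K-User Multitone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study sum-rate maximization for $K$ users who share finitely many tones, have individual power budgets, and treat interference as noise. Hayashi and Luo assumed that, at the optimum, every user spends its whole budget and occupies at least $C\ge2$ tones. They showed that the optimum is then frequency division multiple access (FDMA) if every normalized crosstalk coefficient exceeds $1/2$ and every product of two opposite coefficients exceeds $\frac14(1+\frac1{C-1})^2$. They asked whether the first condition can be removed for $K\ge3$. We show that it can. The product condition alone, with equality allowed, forces every local maximum with at least $C$ tones per user to be FDMA. With enough tones, it is also necessary for such a guarantee over all noise powers and budgets. We then give a second, explicit threshold that requires no assumption on the optimizer. It applies to any tone that some user would use under single-user water-filling, excludes sharing of that tone at every global maximum, and tends to zero as the signal-to-noise ratio (SNR) grows. It is asymptotically exact both for many users and for high SNR. In particular, for arbitrary positive crosstalk, one sufficiently large budget makes every global maximum FDMA.

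**Index Terms**—FDMA optimality, interference channel, power control, reciprocal matrices, sum-rate maximization

## I. INTRODUCTION

When several links use the same set of tones, each receiver sees the other transmissions as noise, and the sum-rate is a nonconcave function of the transmit powers. Under strong crosstalk one expects the best allocation to give each tone to a single user, that is, to be FDMA. A guarantee of this kind reduces power control to tone assignment followed by water-filling. We ask how much crosstalk such a guarantee needs.

Much of the earlier work allows the spectrum to be divided arbitrarily finely. Let $\alpha_{lk}$ be the normalized crosstalk coefficient from transmitter $l$ to receiver $k$. For flat channels, Etkin, Parekh and Tse [2] proved FDMA optimality when $\alpha_{kl}\alpha_{lk}>1$. Zhao and Pottie [3] showed that separating two users in frequency harms nobody when both of their coefficients are at least $1/2$. Flat two-user channels and flat symmetric networks were solved in [4] and [5], respectively. These results depend on splitting a band among users, which is not possible within a tone. Indeed, if there is a single tone and the budgets are small enough, all users should transmit on it, whatever the crosstalk.

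For finitely many tones, the strongest general result we know is due to Hayashi and Luo [1, Theorem 3.1]. Assume that at every global maximum each user exhausts its budget and occupies at least $C\ge2$ tones. Then every global maximum is FDMA if, on every tone $n$ and for all $k\ne l$,

$$\alpha^n_{lk}>\frac12\qquad\text{and}\qquad \alpha^n_{kl}\alpha^n_{lk}>\frac14\Big(1+\frac1{C-1}\Big)^2. \tag{1}$$

For $K=2$ they removed the first inequality by means of a polynomial factorization. They left its removal for $K\ge3$ as an open question. For weak crosstalk and large budgets they proved that FDMA *local* maxima exist [1, Theorem 4.1], and reported experiments suggesting that FDMA is optimal there too.

This paper makes three contributions.

1. **The product condition suffices for every $K$** (Theorem 3.2). We also allow equality in it, drop the assumption that budgets are exhausted, and let $C$ depend on the user. The theorem covers all local maxima with the prescribed minimum numbers of tones. Given enough tones, its condition is necessary for a guarantee over all noise powers and budgets (Proposition 3.3).
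2. **Products of at least $1/4$ make sharing sparse** (Theorem 3.1). With no assumption on the number of tones used, the user–tone graph of every local maximum is a forest. Hence at most $K-1$ tones are shared.
3. **An SNR-dependent threshold needs no assumption on the optimizer** (Theorem 4.1). For example, products of at least $1/4$ on a tone exclude sharing there at every global maximum, provided one user would attain an SNR of $12.6$ dB on that tone by water-filling alone. At higher SNR the threshold falls below $1/4$ and tends to zero.

The use of perturbations along cycles and paths comes from [1], as does the use of directions tangent to a level set in the two-user case. The new ingredient is a curvature estimate valid for any number of users on a tone. It rests on an inequality for reciprocal matrices known in decision analysis [6].

Section II gives the model and basic tools. Section III treats the product condition, and Section IV the SNR-dependent threshold. Section V concludes, and the longer proofs are in the appendices. Superscripts index tones and subscripts index users. Logarithms are natural, $t^+=\max\{t,0\}$, and $\mathbf e_k$ is the $k$th unit vector in $\mathbb R^K$.

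## II. PRELIMINARIES

### A. The model

There are $K\ge2$ users and $N$ tones. The data are noise powers $\sigma_k^n>0$, budgets $P_k>0$, and crosstalk coefficients $\alpha_{lk}^n\ge0$ for $l\ne k$. We set $\alpha^n_{kk}=1$. For a power allocation $\mathbf S=(S_k^n)$, write

$$I_k^n=\sum_{l\ne k}\alpha_{lk}^nS_l^n,\qquad X_k^n=\sigma_k^n+I_k^n,\qquad f^n(\mathbf S^n)=\sum_k\log\Big(1+\frac{S_k^n}{X_k^n}\Big).$$

The problem is

$$\text{maximize }\sum_nf^n(\mathbf S^n)\quad\text{subject to}\quad \mathbf S\ge0,\quad\sum_nS_k^n\le P_k\ \text{ for all }k. \tag{2}$$

Let $\mathcal T_k=\{n:S_k^n>0\}$. A tone is *private* if exactly one user has positive power on it, and *shared* if at least two do. An allocation is FDMA if no tone is shared. Its *support graph* is the bipartite graph joining each user $k$ to the tones in $\mathcal T_k$. The *coupling* of users $k\ne l$ on tone $n$ is

$$g_{kl}^n=\sqrt{\alpha_{kl}^n\alpha_{lk}^n}.$$

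We omit the superscript when only one tone is involved.

### B. Optimality conditions

Put $A_k^n=1/X_k^n$, $B_k^n=1/(X_k^n+S_k^n)$, and $H^n(v)=v^T\nabla^2f^n(\mathbf S^n)v$. For $v\in\mathbb R^K$, let $\mu_r=\sum_l\alpha_{lr}v_l$. Differentiating $f=\sum_r[\log(X_r+S_r)-\log X_r]$ gives, as in [1, Proposition 3.1],

$$\nabla f^Tv=\sum_rA_rv_r-\sum_r(A_r-B_r)\mu_r, \tag{3}$$

$$H(v)=\sum_r(A_r^2-B_r^2)\mu_r^2+\sum_rA_r^2v_r(v_r-2\mu_r). \tag{4}$$

Call $(v_k^n)$ *balanced* if $v_k^n=0$ for $n\notin\mathcal T_k$ and $\sum_nv_k^n=0$ for every $k$.

**Proposition 2.1:** At a local maximum of (2) there are numbers $\lambda_k\ge0$ such that $\partial_kf^n=\lambda_k<A_k^n$ for all $n\in\mathcal T_k$. On a private tone $n$ of user $k$ we have $\lambda_k=B_k^n>0$ and $H^n(\mathbf e_k)=-\lambda_k^2$. Every balanced $v$ satisfies

$$\sum_nH^n(v^n)\le0. \tag{5}$$

*Proof:* For balanced $v$, the point $\mathbf S+tv$ is feasible for small $|t|$. This gives (5), and shows that $\partial_kf^n$ is constant over $n\in\mathcal T_k$. The constant is nonnegative because a positive power can be lowered. Raising $S_k^n$ cannot help another user, so $\partial_kf^n\le B_k^n<A_k^n$. On a private tone, the restriction of $f^n$ to the direction $\mathbf e_k$ is $\log(1+S_k^n/\sigma_k^n)$, which gives the remaining claims. ∎

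### C. An inequality for one tone

The reciprocals of the column sums of a positive reciprocal matrix add up to at most one; see Stein and Mizzi [6]. We need this fact in the following form.

**Proposition 2.2:** Suppose all couplings on a tone are at least $a>0$. Put $z_k=aS_k/(aS_k+I_k)$ if $S_k>0$, and $z_k=0$ otherwise. Then $\sum_kz_k\le1$.

*Proof:* Consider only users with positive power. Let $b_{kk}=1$ and $b_{kl}=\alpha_{lk}S_l/(aS_k)$ for $l\ne k$. Then $1/z_k=\sum_lb_{kl}$ and $b_{kl}b_{lk}\ge1$. Hence $b_{kl}z_k^2+b_{lk}z_l^2\ge2z_kz_l$, and

$$\sum_kz_k=\sum_{k,l}b_{kl}z_k^2\ge\Big(\sum_kz_k\Big)^2.\qquad∎$$

Take $a=1/2$. Since the noise is positive, couplings of at least $1/2$ imply

$$\Theta:=\sum_k\theta_k<1,\qquad\text{where }\ \theta_k:=\frac{S_k}{S_k+2X_k}=\frac{A_k-B_k}{A_k+B_k}. \tag{6}$$

## III. FDMA OPTIMALITY UNDER THE PRODUCT CONDITION

### A. The support of a local maximum

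We first estimate the curvature of $f$ when one user's power rises and another's falls. Part (a) below is implicit in [1]. Part (b) replaces the two-user factorization used there.

**Proposition 3.1:** Let users $k\ne l$ have positive power on a tone. Let $v=\beta\mathbf e_k-\beta'\mathbf e_l\ne0$ with $\beta,\beta'\ge0$, and put $x=A_k\beta$ and $y=A_l\beta'$.

(a) $H(v)\ge4g_{kl}xy-x^2-y^2$.

(b) If all couplings on the tone are at least $1/2$ and $\nabla f^Tv=0$, then $H(v)>0$ and $H(v)\ge(4g_{kl}-2)xy$.

*Proof:* Let $G=\sum_r(A_r^2-B_r^2)\mu_r^2\ge0$. By (4) and the arithmetic–geometric mean inequality,

$$H(v)=G-x^2-y^2+2(\alpha_{lk}A_k^2+\alpha_{kl}A_l^2)\beta\beta'\ \ge\ G-x^2-y^2+4g_{kl}xy.$$

This proves (a).

For (b), note that $(A_r-B_r)^2=\theta_r(A_r^2-B_r^2)$. Equation (3) and the Cauchy–Schwarz inequality give

$$(x-y)^2=\Big(\sum_r(A_r-B_r)\mu_r\Big)^2\le\Theta G.$$

Therefore

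$$H(v)\ge(1-\Theta)G+(4g_{kl}-2)xy.$$

Both terms are nonnegative, and by (6) the first is positive unless $G=0$. If $G=0$, then $\mu_k=\mu_l=0$, that is, $\beta=\alpha_{lk}\beta'$ and $\beta'=\alpha_{kl}\beta$. Since $v\ne0$, this forces $\beta,\beta'>0$ and $g_{kl}=1$, so the second term is positive. ∎

**Theorem 3.1:** Suppose $\alpha_{kl}^n\alpha_{lk}^n\ge1/4$ for all $n$ and $k\ne l$. Then the support graph of every local maximum of (2) is a forest. In particular, $\sum_k|\mathcal T_k|\le N+K-1$, and at most $K-1$ tones are shared.

*Proof:* Suppose $k_0,n_1,k_1,\dots,n_L,k_L=k_0$ is a cycle. If all $\lambda_{k_i}$ are positive, put $\beta_i=1/\lambda_{k_i}$. Otherwise put $\beta_i=1$ where $\lambda_{k_i}=0$, and $\beta_i=0$ elsewhere. In both cases $\lambda_{k_i}\beta_i$ does not depend on $i$. Define

$$v^{n_i}=\beta_{i-1}\mathbf e_{k_{i-1}}-\beta_i\mathbf e_{k_i},\qquad i=1,\dots,L, \tag{7}$$

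and let $v^n=0$ on the other tones. Then $v$ is balanced and nonzero, and $(\nabla f^n)^Tv^n=0$ for every $n$. Proposition 3.1(b) gives $\sum_nH^n(v^n)>0$, contradicting (5).

A forest on $N+K$ vertices has at most $N+K-1$ edges. If $s$ tones are shared, the subforest induced by these tones and the users has at least $2s$ and at most $K+s-1$ edges. Thus $s\le K-1$. ∎

The constant $1/4$ cannot be lowered. Let $N\ge2$, let all crosstalk coefficients equal $a<1/2$, and take unit noise and equal small budgets. At zero power, $H(v)=-(1-2a)\|v\|^2-2a(\sum_kv_k)^2$, so the objective is strictly concave on the feasible set. By symmetry, its unique maximizer puts every user on every tone.

### B. The exact threshold

A *chain* is a path $k_0,n_1,k_1,\dots,n_L,k_L$ in the support graph, with $L\ge1$, whose ends are users. Every shared tone lies on a chain, and every chain extends to a maximal one.

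**Proposition 3.2:** Under the hypothesis of Theorem 3.1, let $\mathbf S$ be a local maximum with $|\mathcal T_k|\ge C_k$ for integers $C_k\ge2$. For any maximal chain we have $\lambda_{k_0},\lambda_{k_L}>0$. Moreover, for any $\beta_0,\dots,\beta_L$, the vectors (7) satisfy

$$\sum_{i=1}^LH^{n_i}(v^{n_i})\le\frac{\lambda_{k_0}^2\beta_0^2}{C_{k_0}-1}+\frac{\lambda_{k_L}^2\beta_L^2}{C_{k_L}-1}. \tag{8}$$

*Proof:* Suppose $k_0$ shared a tone $n\ne n_1$ with a user $l$. Since the support graph is a forest, neither $n$ nor $l$ would lie on the chain, and the chain could be extended. Thus $k_0$ has at least $C_{k_0}-1$ private tones, and $\lambda_{k_0}>0$. The same argument applies to $k_L$.

Complete (7) to a balanced vector as follows. Give $k_0$ the entry $-\beta_0/(C_{k_0}-1)$ on $C_{k_0}-1$ of its private tones, and give $k_L$ the entry $\beta_L/(C_{k_L}-1)$ on $C_{k_L}-1$ of its private tones. Proposition 2.1 now gives (8). ∎

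We can now answer the question of [1].

**Theorem 3.2:** Let $C_1,\dots,C_K\ge2$ be integers, and put $c_k=1+\frac1{C_k-1}$. Suppose

$$\alpha_{kl}^n\alpha_{lk}^n\ge\frac{c_kc_l}4\qquad\text{for all }n\text{ and }k\ne l. \tag{9}$$

Then every local maximum of (2) in which each user $k$ occupies at least $C_k$ tones is FDMA.

*Proof:* Otherwise there is a maximal chain, and Proposition 3.2 applies to it. Write $x_i=A^{n_i}_{k_{i-1}}\beta_{i-1}$ and $y_i=A^{n_i}_{k_i}\beta_i$. Starting from $\beta_0=1$, choose $\beta_1,\dots,\beta_L>0$ successively so that $c_{k_{i-1}}x_i^2=c_{k_i}y_i^2$. By (9),

$$4g^{n_i}_{k_{i-1}k_i}x_iy_i\ge c_{k_{i-1}}x_i^2+c_{k_i}y_i^2.$$

Proposition 3.1(a) therefore gives

$$\sum_iH^{n_i}(v^{n_i})\ge\sum_i\Big(\frac{x_i^2}{C_{k_{i-1}}-1}+\frac{y_i^2}{C_{k_i}-1}\Big)\ge\frac{x_1^2}{C_{k_0}-1}+\frac{y_L^2}{C_{k_L}-1}.$$

By Proposition 2.1, $x_1>\lambda_{k_0}\beta_0$ and $y_L>\lambda_{k_L}\beta_L$. This contradicts (8). ∎

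For example, take three users with $\alpha_{12}=\alpha_{23}=\alpha_{31}=0.1$ and opposite coefficients equal to $10$. Condition (9) holds for all $C_k\ge2$, while (1) fails. Rescaling the users' powers cannot restore (1), since it leaves $\alpha_{12}\alpha_{23}\alpha_{31}$ unchanged.

Condition (9) cannot be relaxed for even one pair of users on one tone.

**Proposition 3.3:** Let $C_k\ge2$ be integers and $N\ge\sum_kC_k-1$. Fix any crosstalk coefficients that violate (9). Then there are noise powers and budgets for which (2) has a unique global maximum, this maximum is not FDMA, and each user $k$ spends its whole budget on exactly $C_k$ tones.

*Proof:* See Appendix A. ∎

When (9) fails, a pairwise statement is still available.

**Theorem 3.3:** Under the hypothesis of Theorem 3.1, let $\mathbf S$ be a local maximum in which every user occupies at least $C\ge2$ tones. Then every chain satisfies

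$$\sum_{i=1}^L\big(2g^{n_i}_{k_{i-1}k_i}-1\big)<\frac1{C-1}.$$

In particular, two users with $\alpha_{kl}^n\alpha_{lk}^n\ge\frac14(1+\frac1{C-1})^2$ do not share tone $n$.

*Proof:* The terms are nonnegative, so we may assume that the chain is maximal. If $\lambda_{k_i}=0$ for an interior user, take $\beta_i=1$ and all other $\beta_j=0$. Then (8) contradicts Proposition 3.1(b).

We may therefore take $\beta_i=1/\lambda_{k_i}$ for all $i$. With $x_i,y_i$ defined as in the preceding proof, (8) and Proposition 3.1(b) give

$$\sum_i\big(4g^{n_i}_{k_{i-1}k_i}-2\big)x_iy_i\le\frac2{C-1}.$$

Since $x_i,y_i>1$, the claim follows. ∎

The number of tones per user can be bounded from the data. The next test extends [1, Proposition 3.2] to the product condition, using the same exchange argument. Let $\rho_0$ and $\rho_M$ be the smallest and largest values of $P_k/\sigma_k^n$, and let $\rho_\Sigma=\sum_k\max_nP_k/\sigma_k^n$.

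**Proposition 3.4:** Under the hypothesis of Theorem 3.1, suppose that integers $2\le C\le m\le N$ satisfy

$$1+\frac{\rho_0}m>\Big(1+\frac{\rho_M}{C-1}\Big)^{(C-1)/m}\Big(1+\frac{\rho_\Sigma}N\Big). \tag{10}$$

Then every user occupies at least $C$ tones at every global maximum.

*Proof:* See Appendix B. ∎

## IV. GLOBAL OPTIMALITY WITHOUT ASSUMPTIONS ON THE OPTIMIZER

We now allow weak crosstalk, and users who occupy one tone or none. We bound from above the rate of a tone that is worth sharing, and bound from below the rate that a tone must carry at a global maximum.

For $R>0$, $u\ge1$ and $a,p>0$, define

$$a_K(R)=\frac1{K-1}\Big(\frac1{e^{R/K}-1}-\frac1{e^R-1}\Big),\qquad\phi(u)=\log u-1+\frac1u,$$

$$W_K(a,p)=K\log\Big(1+\frac p{1+(K-1)ap}\Big).$$

The function $\phi$ increases strictly from $\phi(1)=0$. The function $a_K$ is positive. It is also decreasing, because $(e^t-1)^{-1}$ has derivative $-1/(4\sinh^2(t/2))$ and $\sinh(R/2)\ge K\sinh(R/(2K))$. Moreover,

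$$W_K\big(a_K(R),e^R-1\big)=R,\qquad a_K(R)<\frac1R. \tag{11}$$

The identity follows by substitution. The inequality holds because $(e^t-1)^{-1}-t^{-1}$ is strictly increasing.

The first proposition bounds the rate of an arbitrary tone by that of one of two configurations: a single active link, or $K$ identical active links. These two states also govern the symmetric networks of [5], but no symmetry is assumed here.

**Proposition 4.1:** If all couplings on a tone are at least $a>0$ and $S_k\le p\sigma_k$ for every $k$, where $p>0$, then

$$f\le\max\{\log(1+p),\,W_K(a,p)\}.$$

*Proof:* See Appendix C. ∎

**Proposition 4.2:** If tone $n$ is shared at a global maximum and carries the rate $R=f^n(\mathbf S^n)$, then $\min_{k\ne l}g_{kl}^n\le a_K(R)$.

*Proof:* Put $p=e^R-1$. Silencing all users but $k$ on this tone is feasible, so optimality gives $S_k^n\le p\sigma_k^n$ for every $k$. Suppose $g:=\min_{k\ne l}g_{kl}^n>a_K(R)$. Multiply every $\alpha_{lk}^n$ with $l\ne k$ by $a_K(R)/g<1$. These coefficients are positive and the tone is shared, so its rate becomes strictly greater than $R$. But Proposition 4.1 and (11) bound the new rate by $R$. ∎

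**Proposition 4.3:** Let $\mathbf S$ be a global maximum. Suppose a user $j$, a tone $n$ and a number $w>\sigma_j^n$ satisfy

$$\sum_{m\in\mathcal T_j\cup\{n\}}(w-\sigma_j^m)^+\le P_j.$$

Then $f^n(\mathbf S^n)\ge\phi(w/\sigma_j^n)$.

*Proof:* Put $V^m=(w-\sigma_j^m)^+$ and $\delta=\big(\sum_{m\ne n}S_j^m+V^n-P_j\big)^+$, so that $\delta\le V^n$. The hypothesis gives $\sum_{m\ne n}\min\{S_j^m,V^m\}\le P_j-V^n$. Hence

$$\delta\le\sum_{m\ne n}(S_j^m-V^m)^+.$$

We can thus withdraw a total power $\delta$ from user $j$ on tones $m\ne n$, removing only power in excess of $V^m$. During this withdrawal, the marginal rate of user $j$ on the affected tones is at most $1/w$, and no other user is harmed. The loss is at most $V^n/w$.

Now replace $\mathbf S^n$ by $V^n\mathbf e_j$. The resulting allocation is feasible, so optimality gives

$$f^n(\mathbf S^n)\ge\log\frac w{\sigma_j^n}-\frac{V^n}w=\phi\Big(\frac w{\sigma_j^n}\Big).\qquad∎$$

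Let $w_k$ be the water level of user $k$ when it is alone in the system, defined by $\sum_n(w_k-\sigma_k^n)^+=P_k$. Set

$$u^n=\max_k\frac{w_k}{\sigma_k^n}.$$

When $u^n>1$, the number $u^n-1$ is the best single-user water-filling SNR on tone $n$. It depends only on the noise powers and budgets.

**Theorem 4.1:** Suppose that a tone $n$ has $u^n>1$ and

$$\alpha_{kl}^n\alpha_{lk}^n>a_K\big(\phi(u^n)\big)^2\qquad\text{for all }k\ne l. \tag{12}$$

Then tone $n$ is private at every global maximum of (2). If every tone satisfies these conditions, every global maximum is FDMA. For every $K$, condition (12) is implied by $\alpha_{kl}^n\alpha_{lk}^n\ge\phi(u^n)^{-2}$ for all $k\ne l$.

*Proof:* Apply Proposition 4.3 with a user $j$ attaining $u^n$ and with $w=w_j$. The tone carries a rate $R\ge\phi(u^n)>0$, so it is used. Since $a_K$ is decreasing, (12) and Proposition 4.2 show that it is not shared. The last statement follows from (11). ∎

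Let $u_*\approx19.06$ be the root of $\phi(u)=2$ with $u>1$. Products of at least $1/4$ suffice on any tone with $u^n\ge u_*$, and $u_*-1$ is just under $12.6$ dB. Two further consequences follow.

**Corollary 4.1:** Every global maximum of (2) is FDMA in each of the following cases.

(a) All couplings are at least $a>0$, and some user $j$ has

$$P_j\ge eN\Big(1+\frac1{(K-1)a}\Big)^K\max_n\sigma_j^n.$$

(b) All products $\alpha_{kl}^n\alpha_{lk}^n$ are at least $1/4$, and $\sum_kP_k/\sigma_k^n\ge u_*(N+2K-1)$ for every $n$.

*Proof:* (a) Since $w_j>P_j/N$, every tone has $u^n>1$ and

$$\phi(u^n)>\log u^n-1\ge K\log\Big(1+\frac1{(K-1)a}\Big).$$

Thus $a_K(\phi(u^n))<a$, and Theorem 4.1 applies.

(b) At a global maximum, Theorem 3.1 gives $\sum_k(|\mathcal T_k|+1)\le N+2K-1$. For each tone $n$, some user $j$ therefore has $w:=P_j/(|\mathcal T_j|+1)\ge u_*\sigma_j^n$. By Proposition 4.3, the tone carries a rate $R\ge2$. Then $a_K(R)<1/2$, and Proposition 4.2 excludes sharing. ∎

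Part (a) establishes the global optimality suggested by the experiments in [1], and it needs only one large budget.

Finally, we examine the tightness of (12). For $u>1$, consider $K$-user systems, with any number of tones, in which $u^n=u$ on every tone and all crosstalk coefficients have a common value $a$. Let $a_K^*(u)$ be the supremum of the values $a$ for which some such system has no FDMA global maximum, or zero if there are none. Theorem 4.1 gives $a_K^*(u)\le a_K(\phi(u))<1/\phi(u)$.

**Proposition 4.4:** For every fixed $u>1$, $a_K^*(u)\to1/\phi(u)$ as $K\to\infty$. For every fixed $K\ge2$, $a_K^*(u)/a_K(\phi(u))\to1$ as $u\to\infty$.

*Proof:* See Appendix D. ∎

Thus, at every SNR, $\phi(u)^{-2}$ is the smallest product threshold valid for all $K$ and $N$.

## V. CONCLUDING REMARKS

For any number of users, FDMA optimality can be guaranteed through products of opposite crosstalk coefficients, with no lower bound on the individual coefficients. If user $k$ occupies at least $C_k\ge2$ tones and $N\ge\sum_kC_k-1$, condition (9) is necessary and sufficient for a guarantee over all noise powers and budgets. If the noise powers and budgets are known, condition (12) gives a test on each tone that does not involve the optimizer.

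Two questions remain. The threshold (12) is shown to be exact only in the two limits of Proposition 4.4, and we do not know the best value for fixed $K$ and $u$. Also, the proof of Proposition 3.1(b) uses the fact that all users have equal weight, so our results do not cover weighted sum-rates.

## APPENDIX A
## PROOF OF PROPOSITION 3.3

After relabeling, $2g_{12}^1<\sqrt{c_1c_2}$. Choose $\tau_1,\tau_2>0$ such that

$$\kappa:=\alpha_{21}^1\frac{\tau_2}{\tau_1}+\alpha_{12}^1\frac{\tau_1}{\tau_2}<\sqrt{c_1c_2}.$$

This is possible because the infimum of $\kappa$ is $2g_{12}^1$. Put $\tau_k=1$ for $k\ge3$. Choose tone sets $\mathcal L_k$ of sizes $C_k$ that are pairwise disjoint, except that $\mathcal L_1\cap\mathcal L_2=\{1\}$.

For small $\varepsilon>0$, let $P_k=C_k\varepsilon$. Let $\hat S_k^n=\varepsilon$ for $n\in\mathcal L_k$, and $\hat S_k^n=0$ otherwise. Set $\sigma_k^n=2\tau_k$ for $n\notin\mathcal L_k$. For $n\in\mathcal L_k$, set $\sigma_k^n=\tau_k$ if $k\ge3$ or $n=1$. This determines $f^1$, and we define the remaining noise powers by

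$$\sigma_k^n=\frac1{\partial_kf^1(\hat{\mathbf S}^1)}-\varepsilon,\qquad k\in\{1,2\},\quad n\in\mathcal L_k\setminus\{1\}.$$

They tend to $\tau_k$ as $\varepsilon\to0$, and so are positive for small $\varepsilon$. By construction, $\partial_kf^n(\hat{\mathbf S}^n)$ is constant over $n\in\mathcal L_k$ for each $k$.

As $\varepsilon\to0$, the derivative $\partial_kf^n$ tends to $1/\tau_k$ for $n\in\mathcal L_k$ and to $1/(2\tau_k)$ otherwise, uniformly on the feasible set. For small $\varepsilon$, every global maximum therefore lies in the polytope $\Pi$ on which each user $k$ spends its whole budget within $\mathcal L_k$.

Let $v$ be a direction parallel to $\Pi$, and put $x_k^n=v_k^n/\tau_k$. By (4), the Hessian form of the objective on these directions converges, uniformly over points of $\Pi$, to

$$-\|x\|^2-2\kappa x_1^1x_2^1.$$

Since $\sum_{n\in\mathcal L_k}x_k^n=0$, the Cauchy–Schwarz inequality gives $\sum_n(x_k^n)^2\ge c_k(x_k^1)^2$ for $k=1,2$. The limiting form is thus at most $-(1-\kappa/\sqrt{c_1c_2})\|x\|^2$.

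For small $\varepsilon$, the objective is consequently strictly concave on $\Pi$. The point $\hat{\mathbf S}$ is stationary on $\Pi$, so it is the unique global maximum. It has all the stated properties. ∎

## APPENDIX B
## PROOF OF PROPOSITION 3.4

Fix a tone that is in use, and sum over its active users. Let $p_k=S_k/\sigma_k$ and $p=\sum_kp_k$. With $z_k$ from Proposition 2.2 for $a=1/2$, we have $1/\theta_k=1/z_k+2/p_k$. By the Cauchy–Schwarz inequality and $\sum_kz_k\le1$,

$$\Theta=\sum_k\frac{\theta_k^2}{z_k}+2\sum_k\frac{\theta_k^2}{p_k}\ge\Theta^2\Big(1+\frac2p\Big).$$

Hence $\Theta\le p/(p+2)$.

The function $h(t)=\log\frac{1+t}{1-t}$, which also underlies the argument in [3], is increasing and convex on $[0,1)$ with $h(0)=0$. It is therefore superadditive, and

$$f=\sum_kh(\theta_k)\le h(\Theta)\le\log\Big(1+\sum_k\frac{S_k}{\sigma_k}\Big).$$

This bound also holds on unused tones. By Jensen's inequality, the average rate per tone is at most $\log(1+\rho_\Sigma/N)$.

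Suppose user $j$ occupies at most $C-1$ tones at a global maximum. By concavity, its rate is at most $(C-1)\log(1+\rho_M/(C-1))$. Clear the $m$ tones of smallest rate, and silence user $j$ on the others. The loss is at most

$$m\log\Big(1+\frac{\rho_\Sigma}N\Big)+(C-1)\log\Big(1+\frac{\rho_M}{C-1}\Big).$$

Now give user $j$ the power $P_j/m$ on each cleared tone. The gain is at least $m\log(1+\rho_0/m)$. By (10) the gain exceeds the loss, a contradiction. ∎

## APPENDIX C
## PROOF OF PROPOSITION 4.1

Put $\eta=1/p$ and take $z_k$ from Proposition 2.2. Each active user satisfies $X_k/S_k\ge\eta+a(1/z_k-1)$. Thus

$$f\le\sum_k\psi(z_k),\qquad\psi(z)=\log\Big(1+\frac z{\eta z+a(1-z)}\Big).$$

We have $\psi(0)=0$ and $\psi'=a/D$, where

$$D(z)=\big(a+(\eta-a)z\big)\big(a+(\eta+1-a)z\big).$$

Both factors are positive on $[0,1]$, so $\psi$ is increasing. Since $\sum_kz_k\le1$, it suffices to maximize $\sum_k\psi(z_k)$ on the simplex $z\ge0$, $\sum_kz_k=1$. The value at a vertex is $\log(1+p)$, and the value at the barycenter is $W_K(a,p)$. We show that one of these points is a maximizer.

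If $a\le\eta$, then $D$ is increasing, $\psi$ is concave, and the barycenter is a maximizer. If $a\ge\eta+1$, then $D$ is decreasing, $\psi$ is convex, and a vertex is a maximizer.

In the remaining case, $D(z)=D(0)+d\,z(\tau-z)$ for some $d>0$ and real $\tau$. Hence, for $z>z'$,

$$\psi'(z)-\psi'(z')\ \text{ has the sign of }\ z+z'-\tau. \tag{13}$$

Take a maximizer with $z_1\ge\dots\ge z_K$, and suppose $z_2>z_K$. Moving mass from $z_2$ to $z_K$ cannot increase the sum, so (13) gives $z_2+z_K\ge\tau$. Then $z_1+z_2>\tau$. By (13), moving a small positive mass from $z_2$ to $z_1$ strictly increases the sum, a contradiction.

The maximizer therefore has the form $(t,t',\dots,t')$, with $t\in[1/K,1]$ and $t'=(1-t)/(K-1)$. For $t>1/K$, the derivative of $\psi(t)+(K-1)\psi(t')$ has the sign of $t+t'-\tau$, which is nondecreasing in $t$. The maximum over this segment is thus attained at an endpoint. ∎

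## APPENDIX D
## PROOF OF PROPOSITION 4.4

Let $R=\phi(u)$ and $0<q\le e^R-1$, so that $1+q<u$. Take $N>u$ tones, and let all crosstalk coefficients equal $a>0$. User 1 has unit noise on every tone and budget $N(u-1)$. Every other user has budget $q$, unit noise on tone 1, and noise $N$ on the other tones. Then $w_1=u$ and $w_k=1+q$ for $k\ge2$, so $u^n=u$ for all $n$.

Consider an FDMA allocation. Users $2,\dots,K$ together obtain at most $Kq/N$ outside tone 1. If none of them occupies tone 1, the remaining rate is that of user 1, which is at most $N\log u$. If one of them does, the remaining rate is at most

$$R+(N-1)\log\Big(u+\frac{u-1}{N-1}\Big)\le R+(N-1)\log u+\frac{u-1}u=N\log u.$$

Every FDMA allocation thus has sum-rate at most $N\log u+Kq/N$.

Alternatively, let every user put power $q$ on tone 1, and let user 1 spread its remaining power evenly over the other tones. As $N\to\infty$, the sum-rate is

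$$W_K(a,q)+(N-1)\log\Big(u+\frac{u-1-q}{N-1}\Big)=N\log u+W_K(a,q)-R-\frac qu+o(1).$$

If $W_K(a,q)>R+q/u$, then for large $N$ no FDMA allocation is optimal. Solving this inequality for $a$ gives

$$a_K^*(u)\ge\frac1{K-1}\Big(\frac1{e^{(R+q/u)/K}-1}-\frac1q\Big). \tag{14}$$

For fixed $u$, let $K\to\infty$ and then $q\to0$. The right side of (14) tends to $1/R$. Together with the upper bound $a_K^*(u)<1/R$, this proves the first claim.

For fixed $K$, let $u\to\infty$, so that $e^R\sim u/e$. The choice $q=u^{3/4}$ is admissible for large $u$. With it, both the right side of (14) and $a_K(R)$ are asymptotic to $(e/u)^{1/K}/(K-1)$. This proves the second claim. ∎
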